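# Online Decision Making with Costly and Noisy Information: How Regret Scales with the Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithmic regret bound of Atan and van der Schaar, for a decision maker who may buy at most $m$ of $D$ sources of context before acting, has one term for each set of sources. It therefore grows at least like $(D/m)^m$. We ask how far the exponent can be lowered when the sources are read with independent errors through a known channel. Suppose that each source tests a two-valued condition, and let $\kappa$ be the squared Hellinger distance between its two reading distributions. Let $m$ and $D/m$ grow, with as many actions as $m$ sources have joint readings. We prove that, over instances with gaps at least $1/m^2$, the best worst-case coefficient of $\log T$ in the regret is $(D/m)^{\kappa m+o(m)}$. The same exponent governs the time needed to reach a small constant average regret. A 10% error rate gives $\kappa=0.4$. In the same many-action regime, we find the exponent for symmetric errors on larger alphabets and, for binary symmetric errors, at exponentially small gaps. With two actions and two-valued conditions, we determine it up to a factor of 20.

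## 1. Introduction

In a contextual Multi-Armed Bandit (MAB) problem, side information arrives for free before each decision. Atan and van der Schaar (2016) study the case where it must be bought: the decision maker pays for at most $m$ of $D$ sources, sees their values, and then acts. Their regret bound for the Optimistic Policy Selection (OPS) algorithm is logarithmic in time, but it sums over all sets of at most $m$ sources. For exact sources, the exponent $m$ in this count is unavoidable. The reward may depend on the parity of $m$ unknown bits, and then no other set reveals anything.

This example is fragile. If each bit is misread with probability $\eta$, the value of the parity shrinks by the factor $(1-2\eta)^m$. For noisy sources, the question is how many members of a valuable set can be seen together without revealing anything about the reward. We answer it with a lower bound and an algorithm. For a known channel, with two-valued conditions or symmetric errors, we define an explicit constant $\kappa\in(0,1]$ and prove the following.

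- An algorithm achieves logarithmic regret in which the exponent of $D/m$ is $\kappa m+O(\sqrt{m\log(2m/\Delta)})$, where $\Delta$ is the gap. The hidden conditions and the rewards may have any joint distribution (Theorem 1).
- With at least one action for each joint reading of $m$ sources, no consistent algorithm has an exponent below $\kappa m-13\sqrt m$ (Theorem 2).
- For binary symmetric errors and that many actions, we find the exponent at every exponentially small gap. It returns to $m$ at gap $(1-2\eta)^m$, the value of a noisy parity (Theorem 3).
- For two-valued conditions, two actions already force the exponent $\kappa m/20-o(m)$ (Theorem 4).

As an illustration, consider a clinic that may order $m$ of $D$ yes/no tests for each patient, where each test is wrong 10% of the time. However the patient's conditions interact, the value of every panel is determined, up to a small error, by statistics of about $0.4m$ tests at a time. The clinic therefore need not try every panel. If there are many treatments, however, a panel can be very valuable while all its subsets of slightly fewer than $0.4m$ tests say nothing about the outcome of any treatment.

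## 2. Related Work

The closest work is Atan and van der Schaar (2016). Both their logarithmic bound and the $\sqrt T$ bound in the later version of their paper grow with the number of all admissible sets. Zolghadr et al. (2013) prove upper and lower bounds that are exponential in the number of features for an adversarial model with exact, costly features. The parity obstruction goes back to learning with a restricted focus of attention (Ben-David & Dichterman, 1998). Bshouty et al. (2003) study attribute noise when all attributes are visible, and Kim et al. (2026) study paid noisy features in a logistic model. We know of no earlier result showing that noise lowers the exponent of $D$ for arbitrary joint distributions, or determining by how much.

Our proofs use the duality between polynomial approximation and distributions with equal low-order marginals (see Bogdanov et al., 2016). Lemma 2 is inspired by van Dam (1998). He shows that $xm$ quantum queries to an $m$-bit string, with $x\le1/2$, recover a fraction of about $\frac12+\sqrt{x(1-x)}$ of its bits. Each query contributes degree two (Beals et al., 1998), and for binary symmetric errors this calculation suggests our value of $\kappa$. The main new step is the converse, an explicit reward function built from Blaschke products.

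The effect of noise on functions with no low-degree part is studied by Mendel and Naor (2014) and by Eskenazis and Ivanisvili (2020), also through complex analysis. Their estimates are dimension-free, whereas our threshold is proportional to $m$. The change of measure in Proposition 2 follows Lai and Robbins (1985). Theorem 4 uses the coset coding idea of Ozarow and Wyner (1984).

## 3. Problem Formulation

There are $D$ sources, a cap $1\le m\le D$, a set $\mathcal A$ of $A\ge2$ actions, and known costs $c_i\in[0,1]$. Each source has a hidden *condition* in a set $\mathcal Z$ of size $M$ and a *reading* in a finite set $\mathcal Y$. They are linked by a known channel $W(y|z)$, under which every reading is possible for some condition. Time step $t$ proceeds as follows.

i. Conditions $Z_t\in\mathcal Z^D$ and rewards $r_t\in[0,1]^A$ are drawn from an unknown joint distribution $F$, independently of the past. Given them, the readings $Y_{i,t}\sim W(\cdot|Z_{i,t})$ are independent.

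ii. The decision maker chooses a set $O_t$ of at most $m$ sources, pays $c(O_t)=\sum_{i\in O_t}c_i$, and sees their readings, which form the *state*.

iii. The decision maker chooses $a_t$ and sees only $r_t(a_t)$.

This is the model of Atan and van der Schaar, with the readings as contexts. A *policy* is a set $O$ together with a rule $\mathbf a:\mathcal Y^O\to\mathcal A$. Define
$$V(O)=\max_{\mathbf a}\mathbb E\,r(\mathbf a(Y_O))-c(O),\qquad \mathrm{Reg}_T=T\max_{|O|\le m}V(O)-\mathbb E\sum_{t=1}^T\big(r_t(a_t)-c(O_t)\big).$$
The conditional expected regret of each step lies in $[0,m+1]$.

The *gap* $\Delta$ is the smallest of the following differences: between the best and second-best values of $V$, and between the best and second-best mean rewards in each positive-probability state of the best set. An algorithm that does not know $T$ is *consistent* if $\mathrm{Reg}_T=o(T^b)$ for all $b>0$ whenever $\Delta>0$. We study the *logarithmic coefficient*
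$$\Gamma(\epsilon)=\inf_{\text{consistent algorithms}}\ \sup_{(F,c):\,\Delta\ge\epsilon}\ \limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}.$$
We also study the *learning time* $T^*(\epsilon)$, the least $T\geq1$ for which some algorithm has $\mathrm{Reg}_T\le\epsilon T$ on every instance $(F,c)$.

Throughout, $W$ belongs to one of two families.

**(B) Two-valued conditions.** Here $\mathcal Z=\{+,-\}$, and $W(\cdot|+)$ and $W(\cdot|-)$ are any two different distributions. We set
$$\kappa=1-\sum_y\sqrt{W(y|+)W(y|-)}.$$

**(S) Symmetric errors.** Here $\mathcal Y=\mathcal Z$. A reading is wrong with probability $\eta<1-1/M$, and all wrong readings are equally likely. We set
$$\kappa=\begin{cases}1-\dfrac{\eta M}{M-2}&\text{if }\eta<(1-2/M)^2,\\[2mm] 2-\dfrac2M\Big(\sqrt{1-\eta}+\sqrt{(M-1)\eta}\Big)^2&\text{otherwise.}\end{cases}$$

For binary symmetric errors, both formulas give $\kappa=1-2\sqrt{\eta(1-\eta)}$. In that case the model also covers unknown, source-dependent error rates in $[\eta,1/2]$, since the excess noise can be absorbed into $F$.

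Let $\mathrm{kl}$ be the binary relative entropy. For $\alpha\in[0,2]$, define
$$I(\alpha)=\mathrm{kl}(\alpha/2,\kappa/2)\ \text{ if }\alpha\ge\kappa,\qquad I(\alpha)=0\ \text{ otherwise.}$$

## 4. Low-Order Exploration (LOE) Algorithm

LOE computes the value of every set from statistics of smaller sets. It starts from a decomposition
$$W(y|z)=u_y^2\,(1+\tau(z,y))^2+v(z,y).\tag{1}$$
In (B) and in the second case of (S), we take
$$u_y=\frac1M\sum_z\sqrt{W(y|z)},\qquad\tau(z,y)=\frac{\sqrt{W(y|z)}}{u_y}-1,\qquad v=0.$$
In the first case of (S), we take $u_y^2=\eta(M-1)/(M-2)^2$. For $z=y$ we put $\tau=1$ and $v=1-\eta-4u_y^2$. For $z\ne y$ we put $\tau=-1/(M-1)$ and $v=0$.

Define the quadratic
$$f_{z,y}(\zeta)=u_y^2(1+\tau(z,y)\zeta)^2+v(z,y)\zeta=f^{(0)}_{z,y}+f^{(1)}_{z,y}\zeta+f^{(2)}_{z,y}\zeta^2 .$$
Since $f_{z,y}(1)=W(y|z)$, the probability of state $s\in\mathcal Y^O$ given conditions $z$ is
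$$W_O(s|z)=\sum_{\mathbf j\in\{0,1,2\}^O}\ \prod_{i\in O}f^{(j_i)}_{z_i,s_i}.\tag{2}$$
The coefficient $f^{(0)}_{z,y}=u_y^2$ does not depend on $z$. Hence term $\mathbf j$ involves only the conditions in $J(\mathbf j)=\{i:j_i\ne0\}$.

For $\epsilon\in(0,1]$, let $k(\epsilon)$ be the least integer $k\in[1,m]$ with $4me^{-mI(k/m)}\le\epsilon$, or $m$ if there is none. Pinsker's inequality gives
$$k(\epsilon)\le\kappa m+\sqrt{2m\log(4m/\epsilon)}+1.\tag{3}$$

The distributions $W(\cdot|z)$ are linearly independent. We may therefore fix functions $\psi_z$ with $\sum_yW(y|z')\psi_z(y)=\mathbf 1\{z=z'\}$, and a constant $\Lambda\ge1$ with $|\psi_z|\le\Lambda$.

An *estimation round* with parameters $(\epsilon,\delta)$ sets $k=k(\epsilon)$ and lasts for
$$n=n(\epsilon,\delta)=\Big\lceil16A(3M\Lambda)^{2m}(eD/m)^{k}\,\epsilon^{-2}\log\big(2A(1+DM)^m/\delta\big)\Big\rceil$$
steps. At each step it chooses a uniformly random set of size $m$ and an independent uniformly random action. For $|J|\le k$ and $z\in\mathcal Z^J$, it forms
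$$\hat q(a,J,z)=\frac1n\sum_{t=1}^n\frac{A\,\mathbf 1\{a_t=a,\ J\subseteq O_t\}}{\binom m{|J|}\big/\binom D{|J|}}\;r_t(a_t)\prod_{i\in J}\psi_{z_i}(Y_{i,t}).$$
It then computes
$$\hat Q(O,s,a)=\sum_{\mathbf j}\ \sum_{z\in\mathcal Z^{J(\mathbf j)}}\hat q(a,J(\mathbf j),z)\prod_{i\in J(\mathbf j)}f^{(j_i)}_{z_i,s_i}\prod_{i\in O\setminus J(\mathbf j)}u_{s_i}^2 .$$
If $k<m$, the outer sum is over those $\mathbf j$ with $\sum_ij_i<k$. If $k=m$, it is over all $\mathbf j$. The output is $\hat V(O)=\sum_s\max_a\hat Q(O,s,a)-c(O)$.

**Proposition 1** *With probability at least $1-\delta$, every policy $(O,\mathbf a)$ satisfies*
$$\Big|\sum_s\hat Q(O,s,\mathbf a(s))-\mathbb E\,r(\mathbf a(Y_O))\Big|\le\epsilon .$$
*In particular, $|\hat V(O)-V(O)|\le\epsilon$ for all $O$.*

LOE restarts in epochs of length $H=2,4,16,\dots$, each length being the square of the last. Within an epoch, it runs estimation rounds $j=1,2,\dots$ with parameters $(2^{-j},H^{-2})$. Once some $\hat V(O)$ exceeds all the others by more than $2^{1-j}$, it buys $O$ for the rest of the epoch. It then runs a separate copy of UCB1 (Auer et al., 2002) in each state.

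### 4.1. Regret Upper Bounds for LOE

**Theorem 1** *For each channel in (B) or (S) there is a constant $C$ such that the following hold for all $D$, $m$ and $A$.*

*(a) If $\Delta>0$ and $T\ge2$, the regret of LOE satisfies*
$$\mathrm{Reg}_T\le C^mA\,(D/m)^{k(\Delta/8)}\,\Delta^{-2}\log(AD)\log T.$$

*(b) For $\epsilon\in(0,1]$, we have $T^*(\epsilon)\le C^mA\,(D/m)^{k(\epsilon/8)}\epsilon^{-3}\log(AD/\epsilon)$.*

LOE does not need to know $\Delta$. Its saving is in observations rather than computation, since it still evaluates every set.

## 5. Regret Lower Bounds

All our hard instances come from one type of object. A *concealed table* consists of integers $n,\ell\ge1$ with $n\ell\le m$, a random vector $X\in\mathcal Z^n$, and a function $g:\mathcal A\times\mathcal Z^n\to[-1,1]$.

- It has *order* $k$ if, whenever $|J|<k$, the vector $X_J$ is uniform and $\mathbb E[g(a,X)\mid X_J]=0$ for every $a$.
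- It has *advantage* $\gamma$ if some rule, given $\ell$ independent readings of each coordinate of $X$, chooses an action $\hat a$ with $\mathbb E\,g(\hat a,X)\ge\gamma$.

**Proposition 2** *Suppose that a concealed table has integer order $k\ge1$ and advantage $\gamma>0$. Let $p=2^m(2\ell m/D)^k$. Then $T^*(\epsilon)>1/(2p)$ for $0<\epsilon<\gamma/16$, and $\Gamma(\epsilon)\ge\epsilon/p$ for $0<\epsilon\le\gamma/(80m)$.*

Our main construction is a table with advantage $1/2$ and order close to $\kappa m$. Its actions are indexed by the possible states, and the good rule plays the action named by the observed state.

**Theorem 2** *Let $W$ be in (B) or (S), $A\ge|\mathcal Y|^m$ and $\kappa m>13\sqrt m$. Then*
$$T^*(\epsilon)\ge\tfrac12\,4^{-m}(D/m)^{\kappa m-13\sqrt m}\quad\text{for }0<\epsilon<\tfrac1{32},$$
$$\Gamma(\epsilon)\ge\epsilon\,4^{-m}(D/m)^{\kappa m-13\sqrt m}\quad\text{for }0<\epsilon\le\tfrac1{160m}.$$

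Below, *in the limit* means that $W$ is fixed, $m\to\infty$, $D/m\to\infty$ at any rate, and $A\le e^{O(m)}$. The factors $e^{O(m)}$ and $\log D$ are then $(D/m)^{o(m)}$. Theorems 1 and 2 and inequality (3) give the following.

**Corollary 1** *Let $A\ge|\mathcal Y|^m$, and let $\epsilon=e^{-o(m)}$ lie in the respective range of Theorem 2. In the limit, both $T^*(\epsilon)$ and $\Gamma(\epsilon)$ equal $(D/m)^{\kappa m+o(m)}$.*

Smaller advantages can be concealed to a higher order. For binary symmetric errors we obtain the whole trade-off.

**Theorem 3** *Let $W$ be binary symmetric with $0<\eta<1/2$. Let $A\ge2^m$ and $\epsilon=e^{-\lambda m}$ for a fixed $\lambda>0$. In the limit, both $T^*(\epsilon)$ and $\Gamma(\epsilon)$ equal*
$$(D/m)^{\alpha(\lambda)m+o(m)},\qquad\alpha(\lambda)=\max\{\alpha\le1:I(\alpha)\le\lambda\}.$$

Since $I(1)=-\log(1-2\eta)$, we have $\alpha(\lambda)=1$ exactly when $\epsilon\le(1-2\eta)^m$.

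The last theorem shows that an exponent linear in $m$ does not require many actions.

**Theorem 4** *Let $A=2$, and let $\epsilon=e^{-o(m)}$ lie in the respective range of Theorem 2. In the limit, both $T^*(\epsilon)$ and $\Gamma(\epsilon)$ are at least $(D/m)^{\kappa'm-o(m)}$, where*

- *$\kappa'=\kappa/20$ for every channel in (B);*
- *$\kappa'=1-\eta-2/\log_2M$ for a channel in (S), provided that $M$ is a prime power and this number is positive.*

For fixed $\eta$ in (S), both $\kappa$ and $\kappa'$ tend to $1-\eta$ as $M$ grows.

## 6. Illustrative Results

Table 1 evaluates $\kappa$ for several kinds of test. A bound with one term per set has exponent at least $m$ in every row.

| Source | $\kappa$ |
|---|---|
| Exact | 1 |
| Yes/no, missing 10% of the time, otherwise exact | 0.900 |
| Yes/no, 1% errors | 0.801 |
| Yes/no, 10% errors | 0.400 |
| Yes/no, 20% errors | 0.200 |
| Sensitivity 90%, specificity 80% | 0.293 |
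| Four categories, 10% symmetric errors | 0.800 |

Table 1. The optimal exponent of $D/m$ in Corollary 1, divided by $m$.

**Wrong versus missing readings:** Missing readings lower $\kappa$ in proportion to their rate. Rare yes/no errors lower it by about $2\sqrt\eta$. Thus 1% of wrong readings has about twice the effect of 10% of missing ones.

**Two versus more categories:** For $M\ge3$, the loss $1-\kappa$ is linear in $\eta$ up to $\eta=(1-2/M)^2$. Among symmetric channels, the square-root effect near $\eta=0$ occurs only for $M=2$.

These are leading-order statements for large $m$. They do not predict performance at $m\le4$, the range of the experiments of Atan and van der Schaar.

## 7. Conclusion and Future Work

For the two channel families considered, with many actions and gaps that are not exponentially small, the exponent $m$ in the cost of learning what to observe can be lowered to $\kappa m$. To leading order it can be lowered no further. We have not determined the exact constant for two actions, or for asymmetric channels with more than two conditions. It is also open whether LOE's saving can be achieved without evaluating every set.

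## 8. Proofs

**Lemma 1** *In (1), $|\tau|\le1$, $v\ge0$, and $v=0$ unless $\tau=1$. Moreover,*
$$\sum_z\tau(z,y)=0,\qquad\sum_yu_y^2\tau(z,y)=0,\qquad\sum_yu_y^2\big(1-\tau(z,y)^2\big)=1-\kappa.\tag{4}$$

*Proof.* In every case, $\tau\ge-1$ and the first identity follow directly from the definitions.

In (B) they give $|\tau|\le1$. The other two identities follow by summing
$$u_y^2\tau(\pm,y)=\pm\tfrac14\big(W(y|+)-W(y|-)\big),\qquad u_y^2(1-\tau^2)=\sqrt{W(y|+)W(y|-)}.$$

In (S), $u_y=u$ is constant and $\tau$ is a symmetric matrix, so the first identity implies the second. In the first case of (S), $v\ge0$ is equivalent to $\eta M^2\le(M-2)^2$, and the third sum is
$$(M-1)u^2\big(1-(M-1)^{-2}\big)=\eta M/(M-2).$$
In the second case, $\tau\le1$ is equivalent to $\eta M^2\ge(M-2)^2$. There $\sum_yu^2(1+\tau^2)=\sum_yW(y|z)=1$, so the third sum is $2Mu^2-1=1-\kappa$. ∎

Let $P_k(s,z)$ be the part of (2) with $\sum_ij_i<k$. For each $s$, it is a sum of functions of fewer than $k$ coordinates of $z$. Put
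$$\Phi(R)=1-\kappa/2+\kappa R^2/2 .$$

**Lemma 2** *We have $\sum_y|f^{(j)}_{z,y}|\le1$. For $|O|\le m$, $1\le k\le m$ and every $z$,*
$$\sum_s|W_O(s|z)-P_k(s,z)|\le2m\,e^{-mI(k/m)}.$$

*Proof.* Let $|\zeta|=R\ge1$. The second identity in (4) removes the cross term in $|1+\tau\zeta|^2$. Using also $R\le(1+R^2)/2$, we get
$$\sum_y|f_{z,y}(\zeta)|\le\sum_y\big(u_y^2+v/2\big)+R^2\sum_y\big(u_y^2\tau^2+v/2\big).$$
By (1) and (4), the two sums on the right add to $1$ and differ by $1-\kappa$. So the right side is $\Phi(R)$. Cauchy's formula with $R=1$ gives the first claim.

Write $[\zeta^j]$ for the coefficient of $\zeta^j$. Since $\Phi(R)\ge1$, Cauchy's formula also gives
$$\sum_s\Big|[\zeta^j]\prod_{i\in O}f_{z_i,s_i}(\zeta)\Big|\le\inf_{R\ge1}R^{-j}\Phi(R)^m=e^{-mI(j/m)}.$$
The equality is the usual Chernoff calculation for a $\mathrm{Binomial}(m,\kappa/2)$ variable at level $j/2$. Sum over $k\le j\le2m$ and use that $I$ is nondecreasing. ∎

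**Proof of Proposition 1.** The readings are conditionally independent, so $\hat q(a,J,z)$ has mean
$$q(a,J,z)=\mathbb E[r(a)\mathbf 1\{Z_J=z\}]\in[0,1].$$
For $j\le k$ we have $\binom mj/\binom Dj\ge(m/eD)^k$. Hence each summand of $\hat q$ has absolute value and second moment at most $B=A\Lambda^{2m}(eD/m)^k$.

Let $\xi=\epsilon/(2(3M)^m)$. Bernstein's inequality gives $\Pr(|\hat q-q|>\xi)\le2e^{-n\xi^2/(4B)}$. There are at most $A(1+DM)^m$ triples $(a,J,z)$. So with probability at least $1-\delta$, all the errors are at most $\xi$.

On this event, replace $\hat q$ by $q$ in $\sum_s\hat Q(O,s,\mathbf a(s))$. By the first claim of Lemma 2, the sum changes by at most $3^mM^m\xi=\epsilon/2$. If $k=m$, the result is exactly
$$\mathbb E\sum_sr(\mathbf a(s))W_O(s|Z)=\mathbb E\,r(\mathbf a(Y_O)).$$
If $k<m$, it is the same expression with $P_k$ in place of $W_O$. Rewards lie in $[0,1]$, so Lemma 2 bounds the difference by $\epsilon/2$. ∎

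**Proof of Theorem 1.** (a) Consider an epoch of length $H$. It contains at most $H$ rounds, so all their estimates are accurate except with probability $1/H$. The exceptional event contributes at most $m+1$ to the regret.

With accurate estimates, LOE can commit only to the optimal set. It does so no later than the first round with $2^{-j}<\Delta/4$, and that round has $2^{-j}\ge\Delta/8$. Round lengths grow geometrically, so estimation costs $O(m\,n(\Delta/8,H^{-2}))$.

In $H$ plays, UCB1 has regret at most $\sum_a\big(8\log H/\Delta_a+(1+\pi^2/3)\Delta_a\big)$, where the sum is over suboptimal actions with gaps $\Delta_a$ (Auer et al., 2002, Theorem 1). Conditioning on the sequence of states, the regret after a correct commitment is at most $|\mathcal Y|^mA(8\log H/\Delta+5)$.

Each epoch therefore obeys the stated bound with $\log H$ in place of $\log T$. The epochs begun by time $T$ have $\sum\log H\le4\log T$.

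(b) Run one estimation round of length $n=n(\epsilon/8,\epsilon/(4m+4))$, and then follow the policy with the best estimated value. The regret is at most $(m+1)n+\epsilon T/2$. Take $T=\lceil2(m+1)n/\epsilon\rceil$. ∎

**Proof of Proposition 2.** Form $D'=\lfloor D/\ell\rfloor\ge D/(2\ell)$ blocks of $\ell$ sources. The sources in a block share one condition, and any leftover sources have a fixed condition. For a parameter $\delta\in[0,\gamma/(80m)]$, choose
$$c_i\in[\delta,2\delta],\qquad\beta_1\in[\tfrac12+\delta,\tfrac12+2\delta],\qquad\beta_a\in[\tfrac12-\delta,\tfrac12]\quad(a\ne1).$$

Under $F_0$, the block conditions are independent and uniform, and $r(a)$ is an independent Bernoulli variable with mean $\beta_a$.

Let $U$ be an ordered $n$-tuple of distinct blocks. Under $F'_U$, the blocks of $U$ have conditions $X$, and the other blocks are independent and uniform. Given all the conditions, $r(a)$ is Bernoulli with mean $\beta_a+g(a,X)/4$. Set $F_U=(F_0+F_U')/2$.

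Call a step a *hit* if its set meets at least $k$ blocks of $U$, and let $N_U$ count the hits up to time $T$. We use three facts.

1. If a step is not a hit, its outcome has the same law under $F_0$ and $F_U$. Indeed, by the definition of order, $(Z_O,r(a))$ has the same law for each $a$.
2. Under $F_U$, such a step has regret at least $\gamma/8-5m\delta$. It earns at most $\frac12+2\delta$, while buying the blocks of $U$ earns at least $\frac12-\delta+\gamma/8-2m\delta$.
3. A fixed set meets at most $m$ blocks. It is therefore a hit for at most a fraction $\binom nk(m/D')^k\le p$ of the tuples $U$. The empty set is never a hit.

*Learning time.* Take $\delta=0$ and $T\le1/(2p)$. By fact 1, the probability that some hit occurs is the same under $F_U$ and $F_0$. By fact 3, its average over $U$ is at most $pT\le1/2$. For some $U$, fact 2 then gives regret at least $\gamma T/16>\epsilon T$.

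*Logarithmic coefficient.* Take $\delta=\epsilon$. Under $F_0$ the empty set is optimal, $\Delta\ge\epsilon$, and every step with a nonempty set has regret at least $\epsilon$.

Ties between actions under some $F_U$ occur only when $\beta$ lies in a finite union of hyperplanes. Given $\beta$, the same holds for $c$ and ties between sets. Choose $\beta$ and $c$ so that every $F_U$ has $\Delta>0$.

Fix a consistent algorithm, and let $\mathbb P_0$ and $\mathbb P_U$ be the laws of its history. Since $F_U\ge F_0/2$, a hit contributes at most $\log2<1$ to their relative entropy. The chain rule and fact 1 give $\mathrm{KL}(\mathbb P_0\|\mathbb P_U)\le\mathbb E_0N_U$.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). With Markov's inequality and fact 2, it gives
$$\tfrac12e^{-\mathbb E_0N_U}\le\mathbb P_0(N_U>T/2)+\mathbb P_U(N_U\le T/2)\le\frac{2\,\mathrm{Reg}_T(F_0)}{\epsilon T}+\frac{32\,\mathrm{Reg}_T(F_U)}{\gamma T}.$$
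By consistency, $\liminf_T\mathbb E_0N_U/\log T\ge1$ for each $U$. By fact 3, the average of $\mathbb E_0N_U$ over $U$ is at most $p\,\mathrm{Reg}_T(F_0)/\epsilon$. Hence $\liminf_T\mathrm{Reg}_T(F_0)/\log T\ge\epsilon/p$. ∎

**The Blaschke construction.** For $\rho\in[-1,1]$, let
$$b_\rho(w)=\frac{w+\rho}{1+\rho w},\qquad b_{\pm1}\equiv\pm1 .$$
This function is analytic near the closed unit disc and has real Taylor coefficients. It has modulus one on the unit circle, and $b_\rho(0)=\rho$.

Identify $\mathcal Y^m$ with a subset of the actions. Our tables are zero on any remaining actions, and have $n=m$ and $\ell=1$. Let $X$ be uniform on $\mathcal Z^m$, with readings $Y$. For $R\ge1$ with $R|\tau|\le1$, define $\theta_j$ by
$$\Theta_{a,x}(w)=\prod_{i=1}^mb_{R\tau(x_i,a_i)}(w)=\sum_{j\ge0}\theta_j(a,x)\,w^j .$$

**Lemma 3** *We have $|\theta_j|\le1$, and $\mathbb E[\theta_j(a,X)\mid X_J]=0$ whenever $|J|<m-j$.*

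*Proof.* The bound is Cauchy's estimate. By the first identity in (4), the function $w\mapsto\mathbb E\,b_{R\tau(X_i,a_i)}(w)$ vanishes at $0$. The conditional expectation $\mathbb E[\Theta_{a,X}(w)\mid X_J]$ contains $m-|J|$ such factors, so its coefficients below degree $m-|J|$ vanish. ∎

The next lemma shows that, for the action $a=Y$, the mean of the product behaves like $w^{(1-\kappa)m}$ near $w=1$.

**Lemma 4** *Let $\chi(\phi)=\mathbb E\,b_{\tau(X_1,Y_1)}(e^{\mathrm i\phi})$. For $|\phi|\le\pi$, we have $|\chi(\phi)-e^{\mathrm i(1-\kappa)\phi}|\le2\phi^2$.*

*Proof.* The claim is trivial for $|\phi|\ge1$, so let $|\phi|<1$ and $\omega=\tan(\phi/2)$. Write $\tau=\tau(X_1,Y_1)$. Pairs with $\tau=-1$ have probability zero, so $\sigma=(1-\tau)/(1+\tau)$ is well defined. Direct calculation gives
$$b_\tau(e^{\mathrm i\phi})=\frac{1+\mathrm i\sigma\omega}{1-\mathrm i\sigma\omega}=1+2\mathrm i\sigma\omega-\frac{2\sigma^2\omega^2}{1-\mathrm i\sigma\omega}.$$
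Since $v\sigma=0$, equations (1) and (4) give, for every $z$,
$$\mathbb E[\sigma\mid X_1=z]=\sum_yu_y^2(1-\tau^2)=1-\kappa,$$
$$\mathbb E[\sigma^2\mid X_1=z]\le\sum_yu_y^2(1-\tau)^2=\sum_yu_y^2(1+\tau)^2\le1 .$$
Hence $|\chi(\phi)-1-2\mathrm i(1-\kappa)\omega|\le2\omega^2\le0.61\phi^2$. Finally, $|2\omega-\phi|\le0.1\phi^2$ and $|e^{\mathrm i(1-\kappa)\phi}-1-\mathrm i(1-\kappa)\phi|\le\phi^2/2$. ∎

**Proof of Theorem 2.** Take $R=1$, $N=\lceil(1-\kappa)m\rceil$ and $L=\lceil12\sqrt m\rceil$. Write $\langle\cdot\rangle$ for the average over $\phi\in[-\pi,\pi]$. We use the Fejér–Korovkin kernel
$$K(\phi)=\frac2{L+1}\Big|\sum_{j=1}^L\sin\Big(\frac{\pi j}{L+1}\Big)e^{\mathrm ij\phi}\Big|^2 .$$
It is an even, nonnegative trigonometric polynomial of degree $L-1$, with $\langle K\rangle=1$ and $\langle K\cos\phi\rangle=\cos(\pi/(L+1))$. Since $\phi^2\le\frac{\pi^2}2(1-\cos\phi)$, we get $\langle\phi^2K\rangle\le\pi^4/(4L^2)\le25/L^2$. Define
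$$g(a,x)=\big\langle\Theta_{a,x}(e^{\mathrm i\phi})\,e^{-\mathrm iN\phi}K(\phi)\big\rangle .$$

*Range.* We have $|g|\le1$, because $|\Theta_{a,x}|=1$ on the circle.

*Order.* The function $g$ is a real linear combination of the $\theta_j$ with $j\le N+L-1$. By Lemma 3 it has order
$$k=m-N-L+1\ge\kappa m-13\sqrt m>0.$$

*Advantage.* Play the action $Y$. The pairs $(X_i,Y_i)$ are independent, so $\mathbb E\,\Theta_{Y,X}(e^{\mathrm i\phi})=\chi(\phi)^m$. Since $|\chi|\le1$, Lemma 4 gives $|\chi(\phi)^m-e^{\mathrm i(1-\kappa)m\phi}|\le2m\phi^2$. Also $|N-(1-\kappa)m|\le1$. Taking real parts,
$$\mathbb E\,g(Y,X)\ge\big\langle(1-\phi^2/2-2m\phi^2)K\big\rangle\ge1-\frac{63m}{L^2}\ge\frac12 .$$

Apply Proposition 2 with $\gamma=1/2$ and $p\le4^m(m/D)^k$. ∎

**Proof of Theorem 3.** If $\alpha(\lambda)<\alpha'\le1$, then $I(\alpha')>\lambda$, so $k(\epsilon/8)\le\lceil\alpha'm\rceil$ for large $m$. We also always have $k(\epsilon/8)\le m$. Theorem 1 gives the upper bounds.

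For the lower bounds, fix $\alpha\in(\kappa,\alpha(\lambda))$, so that $I(\alpha)<\lambda$. For this channel $v=0$ and $\tau^2$ is constant. Equations (1) and (4) give
$$\sum_yu_y^2=1-\kappa/2,\qquad\sum_yu_y^2\tau^2=\kappa/2,\qquad\tau^2=\frac{\kappa}{2-\kappa}.$$
Choose $R>1$ with $R^2=\alpha(2-\kappa)/(\kappa(2-\alpha))$. Then $R^2\tau^2=\alpha/(2-\alpha)<1$, so the Blaschke construction applies.

For integers $k\le m$, let $\gamma_k=\mathbb E\,\theta_{m-k}(Y,X)$. By Lemma 3, for $k\ge1$ the table $\theta_{m-k}$ has order $k$ and advantage $\gamma_k$. We compute
$$\mathbb E\,b_{R\tau(X_1,Y_1)}(1/R)=\sum_yu_y^2(1+\tau)(1/R+R\tau)=\Phi(R)/R .$$
Evaluating $\mathbb E\,\Theta_{Y,X}$ at $w=1/R$ therefore gives
$$\sum_{k\le m}\gamma_kR^k=\Phi(R)^m.\tag{5}$$

The terms with $k\le0$ have total absolute value at most $R/(R-1)$. For $1\le k\le m$, Lemma 3 shows that $\theta_{m-k}(s,\cdot)$ is orthogonal to $P_k(s,\cdot)$. So, by Lemma 2 with $O=\{1,\dots,m\}$,
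$$|\gamma_k|=\Big|\mathbb E\sum_s\big(W_O(s|X)-P_k(s,X)\big)\theta_{m-k}(s,X)\Big|\le2me^{-mI(k/m)} .$$

The continuous function $x\mapsto x\log R-I(x)$ on $[0,1]$ has its unique maximum at $x=\alpha$, with value $\log\Phi(R)>0$. Thus, for fixed $\nu\in(0,\alpha)$, the terms of (5) with $|k/m-\alpha|>\nu$ sum to $o(\Phi(R)^m)$. For large $m$, some $k$ with $|k/m-\alpha|\le\nu$ must satisfy
$$\gamma_k\ge\frac{\Phi(R)^mR^{-k}}{2m}\ge\frac1{2m}\,e^{-m(I(\alpha)+\nu\log R)} .$$
For small $\nu$ and large $m$, this exceeds $80m\epsilon$. Proposition 2 then bounds both quantities below by $\epsilon\,4^{-m}(D/m)^{(\alpha-\nu)m}$. Let $\nu\to0$ and $\alpha\to\alpha(\lambda)$. ∎

**Proof of Theorem 4.** Identify $\mathcal Z$ with the field $\mathbb F_M$, and let $h_M$ be the $M$-ary entropy function. For $x\le1-1/M$, a Hamming ball of radius $xn$ in $\mathbb F_M^n$ has at most $M^{h_M(x)n}$ points.

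Suppose that a uniform condition can be guessed from $\ell$ readings with error probability less than $\eta'$. Suppose also that $\alpha,\eta'\in(0,1-1/M]$ satisfy $h_M(\alpha)+h_M(\eta')<1$. We show that, for large $n=\lfloor m/\ell\rfloor$, there is a two-action table with order $\lceil\alpha n\rceil$ and advantage $1/2$.

Fix $\mu$ with $h_M(\alpha)<\mu<1-h_M(\eta')$, and let $d=\lceil\mu n\rceil$. Draw a code consisting of $G\in\mathbb F_M^{n\times d}$ and $\mathbf v_1,\mathbf v_2\in\mathbb F_M^n$, all uniform and independent. Given the code, let $\iota\in\{1,2\}$ and $\xi\in\mathbb F_M^d$ be uniform and independent. Set
$$X=\mathbf v_\iota+G\xi,\qquad g(a,x)=2\Pr(\iota=a\mid X=x)-1,$$
with $g=0$ outside the support of $X$.

*Order.* With probability at least $1-M^{h_M(\alpha)n-d}=1-o(1)$, every set of at most $\alpha n$ rows of $G$ is linearly independent. Then $X_J$ is uniform given $\iota$ whenever $|J|\le\alpha n$, which gives the stated order.

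*Advantage.* The readings are independent of $\iota$ given $X$, so $\mathbb E\,g(\hat a,X)=2\Pr(\hat a=\iota)-1$. Guess each coordinate separately to obtain $\hat X$. Let $\hat a$ be the index $a$ for which the coset $\mathbf v_a+G\,\mathbb F_M^d$ is nearer to $\hat X$.

Averaged over codes, $X$ is uniform, so $\hat X$ is within distance $\eta'n$ of $X$ with probability $1-o(1)$. Each point of the other coset is uniform and independent of $\hat X$. That coset therefore comes within distance $\eta'n$ of $\hat X$ with probability at most $M^{d+h_M(\eta')n-n}=o(1)$. Hence some code has both the required order and $\Pr(\hat a=\iota)\ge3/4$.

*Parameters.* For (B), take $\ell=\lceil3/\kappa\rceil\le4/\kappa$. By the Bhattacharyya bound, the maximum-likelihood guess errs with probability at most $\frac12(1-\kappa)^\ell<0.03$. Since $h_2(0.2)+h_2(0.03)<0.92$, we may take $\alpha=1/5$. The order is then at least $\kappa m/20-1$.

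For (S), take $\ell=1$ and $\eta'$ slightly above $\eta$. Since $h_M(x)\le x+1/\log_2M$, every positive $\alpha<1-\eta'-2/\log_2M$ is allowed.

In both cases $\ell$ is constant, and Proposition 2 completes the proof. ∎
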